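\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\avg}{\frac1G\sum_{i\in\cG}}
\newcommand{\algname}[1]{\textsf{#1}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Byzantine-Robust Optimization under $(L_0,L_1)$-Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study normalized stochastic gradient descent with worker momentum and robust aggregation (\algname{Byz-NSGDM}) on heterogeneous $(L_0,L_1)$-smooth problems. Bolatov, Horv\'ath, Tak\'a\v{c} and Gorbunov showed that in $K$ iterations this method brings the expected gradient norm to within $O(K^{-1/4})$ of a bias floor. We give a short, self-contained proof of their theorem, including its explicit constants. The proof consists of one elementary lemma, an estimate for a single iteration, and an induction. As long as the expected gradient norm exceeds the claimed bound, a potential decreases, and this keeps the expected local smoothness constant below a fixed number. No recursion is unrolled and no exponential weights are needed. The argument also halves the bias floor and applies to every constant stepsize up to $1/(2L_1)$.
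\end{abstract}

\section{Introduction}

A server that trains a model with many workers cannot always trust what they send. Some workers may be Byzantine, meaning that their messages are arbitrary \cite{blanchard}. The honest ones disagree with each other because they hold different data. A standard defense is to let each worker average its gradients over time and to combine the resulting momenta by a robust rule \cite{karimireddy,allouah}.

Most guarantees for this defense require Lipschitz gradients. Bolatov et al.\ \cite{bolatov} obtained one under $(L_0,L_1)$-smoothness \cite{zhang}, which lets the curvature grow with the gradient, for a method that normalizes the server step. The difficulty in this setting is a feedback loop. The momentum error depends on the curvature at past iterates, the curvature is controlled by the function gap, and the gap depends on the momentum error. Their proof follows this loop through the whole trajectory. Seven lemmas, two of them imported from \cite{khirirat}, lead to a recursion involving all past gaps, which is then summed with exponential weights.

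\paragraph{Contributions.}
We prove the main theorem of \cite{bolatov} without solving such a recursion. The theorem asserts that \emph{some} iterate has a small expected gradient. Until that iterate appears the method makes progress, so the feedback has no opportunity to build up. Compared with \cite{bolatov}, the proof changes in three places.
\begin{itemize}
\item An induction replaces the double summation, the exponential weights and the lower bound on their sum.
\item A one-step recursion and a variance bound replace the three history-dependent estimates for individual, averaged and pairwise momentum errors.
\item One lemma, derived directly from the definition, replaces the imported estimates for $(L_0,L_1)$-smooth functions.
\end{itemize}
The resulting bound (Theorem~\ref{thm:main}) is somewhat stronger than the original, which we recover exactly in Corollary~\ref{cor:schedule}. The proofs invoke no result from the literature.

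\section{Assumptions and Problem Setup}

\paragraph{Problem.}
The setting is that of \cite{bolatov}. Among $n$ workers, those in an unknown set $\cG$ of size $G\ge(1-\delta)n$, with $G>n/2$, are honest. The goal is to find an approximately stationary point of
\[
f(x):=\avg f_i(x),\qquad x\in\R^d .
\]
The other workers may coordinate and may choose their messages after seeing the honest ones. Norms are Euclidean. A bar denotes the average over honest workers, as in $\bar v=\avg v_i$.

\paragraph{Assumptions.} We use the following four conditions and notion of robustness.

\begin{assumption}[Lower bounds]\label{as:lower}
There are real numbers $f^*$ and $f_i^*$ with $f\ge f^*$ and $f_i\ge f_i^*$ for $i\in\cG$.
\end{assumption}

\begin{assumption}[$(L_0,L_1)$-smoothness \cite{zhang,chen}]\label{as:smooth}
There are $L_0,L_1>0$ such that each $f_i$, $i\in\cG$, is differentiable and
\[
\|\nabla f_i(y)-\nabla f_i(x)\|\le\Big(L_0+L_1\sup_{u\in[x,y]}\|\nabla f_i(u)\|\Big)\|y-x\|\qquad(x,y\in\R^d).
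\]
As usual, the supremum is understood to be finite.
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{as:noise}
At any $x$, worker $i\in\cG$ can sample a vector $\nabla f_{\xi_i}(x)$ with mean $\nabla f_i(x)$ and $\EE\|\nabla f_{\xi_i}(x)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}

In each round the samples are drawn afresh, independently across honest workers given the past. The same sampling model is used in \cite[proofs of Lemmas 3 and 4]{bolatov}.

\begin{assumption}[Heterogeneity]\label{as:het}
For every $x$, we have $\avg\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.
\end{assumption}

\begin{definition}[Robust aggregation \cite{bolatov}, after \cite{allouah}]\label{def:agg}
A map $\mathtt{ARAgg}$ is $(\delta,\kappa)$-robust, where $\kappa\ge0$, if for all $v_1,\dots,v_n\in\R^d$ and every set $\cG$ as above,
\[
\|\mathtt{ARAgg}(v_1,\dots,v_n)-\bar v\|\le\frac{\kappa}{G}\sum_{i\in\cG}\|v_i-\bar v\| .
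\]
\end{definition}

\section{Related Work}

The proof draws on two lines of work, and we indicate what it takes from each.

\paragraph{Byzantine-robust distributed optimization.}
Karimireddy et al.\ \cite{karimireddy} analyzed robustly aggregated worker momentum with a potential that includes the momentum error. Allouah et al.\ \cite{allouah} treated heterogeneous data through a squared version of Definition~\ref{def:agg}. Yang et al.\ \cite{yang} added normalization for $L$-smooth problems with homogeneous data, and Bolatov et al.\ \cite{bolatov} proved the theorem considered here. More recently, Malinovsky et al.\ \cite{malinovsky} covered arbitrary norms. They assume Lipschitz gradients, so their results do not contain this theorem. The proof in \cite{bolatov} is the only earlier one we know.

\paragraph{$(L_0,L_1)$-smoothness in optimization.}
The descent inequality for a normalized step, and the splitting of the momentum error into noise and lag, are due to Cutkosky and Mehta \cite{cutkosky}. H\"ubler et al.\ \cite{hubler} carried them over to a single $(L_0,L_1)$-smooth function. Bounding the gradient by the function gap through a trial step is standard; see \cite[Lemma A.2]{koloskova}. Khirirat et al.\ \cite{khirirat} averaged such bounds over workers, and our Lemma~\ref{lem:local} is a variant of their Lemmas 1 and 2 (see also \cite{rudomanov}). Our potential has the same form as theirs for normalized error feedback, although their final bound carries an exponential factor. Exponential weights for recursions of this type appear in \cite{khaled}.

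The closest precedent for our induction is the work of Li et al.\ \cite{li}. They show inductively that gradient descent stays in its initial sublevel set, where the curvature is bounded. For SGD they turn to stopping times and high-probability bounds. Our observation is that for \algname{Byz-NSGDM} the induction can be run directly on expectations, because every step is short and the curvature bound is \emph{affine} in the function gap. Individual trajectories may leave the sublevel set.

\section{The Method: \algname{Byz-NSGDM}}

Algorithm~\ref{alg} is the method analyzed in \cite{bolatov}, with constant parameters.

\begin{algorithm}[H]
\caption{\algname{Byz-NSGDM} \cite{yang,bolatov}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\R^d$, possibly random momenta $v_i^0\in\R^d$, $\gamma>0$, $\eta\in(0,1]$
\FOR{$k=0,1,2,\dots$}
\STATE Each $i\in\cG$ sends $v_i^{k+1}=(1-\eta)v_i^k+\eta\nabla f_{\xi_i^k}(x^k)$; each $i\notin\cG$ sends any vector $v_i^{k+1}$
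\STATE $v^{k+1}=\mathtt{ARAgg}(v_1^{k+1},\dots,v_n^{k+1})$
\STATE $x^{k+1}=x^k-\gamma\, v^{k+1}/\|v^{k+1}\|$
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $v^{k+1}=0$, the quotient may be read as any vector of norm at most one. In all cases $\|x^{k+1}-x^k\|\le\gamma$. For a run that stops at $x^K$, the analysis appends one more round, which does not affect $x^0,\dots,x^K$.

\section{Convergence Analysis}

We first give a bound for general $\gamma$ and $\eta$ and then specialize it. The appendices contain the complete proofs. Throughout,
\[
c:=1+2\kappa,\qquad \Delta_0:=f(x^0)-f^*,\qquad \Delta^*:=\avg(f^*-f_i^*),\qquad V_0:=\avg\EE\|v_i^0-\nabla f_i(x^0)\| .
\]
We take $V_0<\infty$, since the bounds of Corollary~\ref{cor:schedule} are trivial otherwise.

\begin{theorem}[Convergence of \algname{Byz-NSGDM}]\label{thm:main}
Under Assumptions~\ref{as:lower}--\ref{as:het}, consider Algorithm~\ref{alg} with a $(\delta,\kappa)$-robust aggregator, $0<\gamma\le1/(2L_1)$ and $\eta\in(0,1]$. Put
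\[
\Phi_0:=\Delta_0+\frac{2c\gamma(1-\eta)}{\eta}V_0,\qquad
L:=4L_0+8L_1^2(\Phi_0+\Delta^*),\qquad
\rho:=\kappa\zeta+\Big(\frac1{\sqrt G}+2\kappa\Big)\sqrt\eta\,\sigma .
\]
Then for every $K\ge0$,
\begin{equation}\label{eq:main}
\min_{0\le k\le K}\EE\|\nabla f(x^k)\|\le\frac{\Phi_0}{\gamma(K+1)}+\frac{2c\gamma L}{\eta}+2\rho .
\end{equation}
\end{theorem}

\begin{corollary}[Fixed-horizon schedule]\label{cor:schedule}
Keep the assumptions on the problem and the aggregator. Let $T:=K+1$, $\gamma=\gamma_0T^{-3/4}$ and $\eta=T^{-1/2}$.

\smallskip\noindent
\textup{(i)} If $0<\gamma_0\le T^{3/4}/(2L_1)$, then
\begin{align}
\min_{0\le k\le K}\EE\|\nabla f(x^k)\|
&\le\big(1+16cL_1^2\gamma_0^2\big)\Big(\frac{\Delta_0}{\gamma_0T^{1/4}}+\frac{2cV_0}{T^{1/2}}\Big)+2\kappa\zeta\notag\\
&\quad+\frac{8cL_0\gamma_0}{T^{1/4}}+\frac{16cL_1^2\Delta^*\gamma_0}{T^{1/4}}+\frac{2\sigma}{\sqrt G\,T^{1/4}}+\frac{4\kappa\sigma}{T^{1/4}} .\label{eq:sharp}
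\end{align}
\textup{(ii) (Theorem 1 of \cite{bolatov}.)} If $0<\gamma_0\le\min\Big\{\frac1{2L_1},\frac{T^{1/4}}{\sqrt{32}\,L_1},\frac1{\sqrt{128c}\,L_1}\Big\}$, then
\begin{align}
\min_{0\le k\le K}\EE\|\nabla f(x^k)\|
&\le\frac{e^{1/2}\Delta_0}{\gamma_0T^{1/4}}+\frac{2e^{1/2}cV_0}{T^{1/2}}+4\kappa\zeta+\frac{2L_0\gamma_0}{T^{3/4}}+\frac{8cL_0\gamma_0}{T^{1/4}}\notag\\
&\quad+\frac{8L_1^2\Delta^*\gamma_0}{T^{3/4}}+\frac{32cL_1^2\Delta^*\gamma_0}{T^{1/4}}+\frac{2\sigma}{\sqrt G\,T^{1/4}}+\frac{4\kappa\sigma}{T^{1/4}} .\label{eq:original}
\end{align}
\end{corollary}

\paragraph{Proof roadmap.}
Lemma~\ref{lem:local} bounds the local smoothness constant by an affine function of the gap. The proof of Theorem~\ref{thm:main} then has three steps.
\begin{enumerate}
\item \textbf{Momentum error.} The error of an honest momentum is a noise term of size $\sqrt\eta\,\sigma$ plus a lag that obeys a one-step recursion. Aggregation multiplies the lag by at most $c$.
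\item \textbf{One-step descent.} Adding a multiple of the lag to the expected gap gives a potential $\Phi_k\ge0$. The lag cancels in the bound on $\Phi_{k+1}-\Phi_k$.
\item \textbf{Induction.} While $\Phi_k\le\Phi_0$, the expected smoothness constant is at most $L$. If \eqref{eq:main} failed, the potential would therefore decrease at every step and become negative.
\end{enumerate}

\begin{remark}[Unknown $L_1$]
For any fixed $\gamma_0>0$, the bound \eqref{eq:sharp} applies once $T\ge(2L_1\gamma_0)^{4/3}$, and it is polynomial in $L_1$. This is consistent with the exponential lower bound of \cite{hubler}, which concerns diminishing stepsizes whose first step is much longer than $1/L_1$.
\end{remark}

\section{Conclusion}

The guarantee of Bolatov et al.\ follows from a one-step estimate and an induction, with a smaller bias floor and a wider range of stepsizes. Generalized smoothness enters only through the number $L$, which is determined by the initial potential. The induction relies on the criterion being the smallest expected gradient norm, as it is in their theorem. It gives no information about the iterates after that criterion has been met.

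\appendix

\section{Technical Lemma}

\begin{lemma}[Local smoothness]\label{lem:local}
Let $\ell(x):=4L_0+8L_1^2\big(f(x)-f^*+\Delta^*\big)$. Under Assumptions~\ref{as:lower} and~\ref{as:smooth}, we have $\ell(x)>0$ and
\[
\avg\|\nabla f_i(y)-\nabla f_i(x)\|\le\ell(x)\|y-x\|\qquad\text{whenever }\|y-x\|\le r:=\frac1{2L_1}.
\]
\end{lemma}

\begin{proof}
Fix $i$ and $x$, and let $g:=\|\nabla f_i(x)\|$ and $M:=2(L_0+L_1g)$. For $\|y-x\|\le r$ put $S:=L_0+L_1\sup_{u\in[x,y]}\|\nabla f_i(u)\|$. Assumption~\ref{as:smooth} gives $\|\nabla f_i(u)\|\le g+Sr$ on $[x,y]$. Hence $S\le L_0+L_1g+S/2$, that is, $S\le M$. Therefore
\begin{equation}\label{eq:lip}
\|\nabla f_i(y)-\nabla f_i(x)\|\le M\|y-x\|\qquad\text{whenever }\|y-x\|\le r .
\end{equation}
Integrating \eqref{eq:lip} along a step of length $r$ in the direction $-\nabla f_i(x)$ (any direction if $g=0$) gives $f_i^*\le f_i(x)-rg+Mr^2/2$. After multiplication by $4L_1^2$, this reads
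\[
M-2L_0=2L_1g\le4L_1^2\big(f_i(x)-f_i^*\big)+M/2 .
\]
So $M\le4L_0+8L_1^2(f_i(x)-f_i^*)$. Insert this in \eqref{eq:lip} and average over $i$, noting that
\begin{equation}\label{eq:gap}
f(x)-f^*+\Delta^*=\avg\big(f_i(x)-f_i^*\big)\ge0 .
\end{equation}
This proves both claims.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\Delta_k:=\EE f(x^k)-f^*$, which is finite because $\|x^k-x^0\|\le k\gamma$, and let
\[
\ell_k:=\EE\,\ell(x^k)=4L_0+8L_1^2(\Delta_k+\Delta^*)>0 .
\]

\medskip\noindent\textbf{Step 1: Momentum error.}
For $i\in\cG$, define the noise $z_i^k$ and the lag $b_i^k$ by
\[
z_i^0:=0,\qquad z_i^{k+1}:=(1-\eta)z_i^k+\eta\big(\nabla f_{\xi_i^k}(x^k)-\nabla f_i(x^k)\big),\qquad b_i^k:=v_i^k-z_i^k-\nabla f_i(x^k).
\]
Set $V_k:=\avg\EE\|b_i^k\|$, which agrees with the definition of $V_0$. The momentum update gives
\[
b_i^{k+1}=(1-\eta)b_i^k+\nabla f_i(x^k)-\nabla f_i(x^{k+1}).
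\]
Since $\|x^{k+1}-x^k\|\le\gamma\le1/(2L_1)$, Lemma~\ref{lem:local} yields
\begin{equation}\label{eq:lag}
V_{k+1}\le(1-\eta)V_k+\gamma\ell_k .
\end{equation}
Each new sampling error has mean zero given the past, so $\EE\|z_i^{k+1}\|^2\le(1-\eta)\EE\|z_i^k\|^2+\eta^2\sigma^2$. By independence across workers, $\bar z^k$ satisfies the same inequality with $\sigma^2/G$ in place of $\sigma^2$. By induction,
\begin{equation}\label{eq:noise}
\EE\|z_i^k\|^2\le\eta\sigma^2,\qquad \EE\|\bar z^k\|^2\le\eta\sigma^2/G\qquad(k\ge0).
\end{equation}
Now fix $k$ and write $h_i:=v_i^{k+1}-\nabla f_i(x^k)=(1-\eta)b_i^k+z_i^{k+1}$. Whatever the Byzantine workers send, Definition~\ref{def:agg} and Assumption~\ref{as:het} give
\begin{align*}
\|v^{k+1}-\nabla f(x^k)\|
&\le\|\bar h\|+\frac\kappa G\sum_{i\in\cG}\big\|h_i-\bar h+\nabla f_i(x^k)-\nabla f(x^k)\big\|\\
&\le\|\bar h\|+\frac{2\kappa}G\sum_{i\in\cG}\|h_i\|+\kappa\zeta .
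\end{align*}
Taking expectations and using \eqref{eq:noise} with Jensen's inequality, we obtain
\begin{equation}\label{eq:error}
\EE\|v^{k+1}-\nabla f(x^k)\|\le c(1-\eta)V_k+\rho .
\end{equation}

\medskip\noindent\textbf{Step 2: One-step descent.}
For any vectors $a$ and $v$,
\[
\big\langle a,v/\|v\|\big\rangle\ge\|v\|-\|v-a\|\ge\|a\|-2\|v-a\| .
\]
By Lemma~\ref{lem:local}, $\|\nabla f(y)-\nabla f(x^k)\|\le\ell(x^k)\|y-x^k\|$ for $y\in[x^k,x^{k+1}]$. Integrating along this segment and taking $a=\nabla f(x^k)$, $v=v^{k+1}$ gives
\[
f(x^{k+1})\le f(x^k)-\gamma\|\nabla f(x^k)\|+2\gamma\|v^{k+1}-\nabla f(x^k)\|+\tfrac12\gamma^2\ell(x^k).
\]
By \eqref{eq:error}, it follows that
\begin{equation}\label{eq:descent}
\Delta_{k+1}\le\Delta_k-\gamma\,\EE\|\nabla f(x^k)\|+2c\gamma(1-\eta)V_k+2\gamma\rho+\tfrac12\gamma^2\ell_k .
\end{equation}
Let $\lambda:=2c\gamma(1-\eta)/\eta$ and $\Phi_k:=\Delta_k+\lambda V_k\ge0$, which agrees with the definition of $\Phi_0$. Add $\lambda$ times \eqref{eq:lag} to \eqref{eq:descent}. The coefficient of $V_k$ becomes $\lambda\eta+\lambda(1-\eta)=\lambda$, and that of $\ell_k$ becomes $\gamma(\lambda+\gamma/2)\le2c\gamma^2/\eta$. Thus
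\begin{equation}\label{eq:potential}
\Phi_{k+1}\le\Phi_k-\gamma\Big(\EE\|\nabla f(x^k)\|-\frac{2c\gamma\ell_k}{\eta}-2\rho\Big).
\end{equation}

\medskip\noindent\textbf{Step 3: Induction.}
Put
\[
\mu:=\min_{0\le k\le K}\EE\|\nabla f(x^k)\|-\frac{2c\gamma L}{\eta}-2\rho .
\]
The claim \eqref{eq:main} is that $(K+1)\gamma\mu\le\Phi_0$, so we may assume $\mu>0$. Suppose that $k\le K$ and $\Phi_k\le\Phi_0$. Then $\Delta_k\le\Phi_0$, hence $\ell_k\le L$, and \eqref{eq:potential} gives $\Phi_{k+1}\le\Phi_k-\gamma\mu\le\Phi_0$. By induction this decrease occurs for each $k=0,\dots,K$. Therefore
\[
0\le\Phi_{K+1}\le\Phi_0-(K+1)\gamma\mu . \qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:schedule}}

\begin{proof}
(i) Here $\gamma\le1/(2L_1)$, $\gamma T=\gamma_0T^{1/4}$, $\gamma/\eta=\gamma_0T^{-1/4}$ and $\sqrt\eta=T^{-1/4}$. After expanding $L$, the two terms of \eqref{eq:main} that contain $\Phi_0$ add up to
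\[
\big(1+16cL_1^2\gamma_0^2\big)\frac{\Phi_0}{\gamma_0T^{1/4}},\qquad\text{where}\qquad \frac{\Phi_0}{\gamma_0T^{1/4}}\le\frac{\Delta_0}{\gamma_0T^{1/4}}+\frac{2cV_0}{T^{1/2}} .
\]
The remaining terms are exactly the remaining terms of \eqref{eq:sharp}.

(ii) Part (i) applies, and $cL_1^2\gamma_0^2\le1/128$ makes its prefactor at most $9/8<e^{1/2}$. If $\Delta^*\ge0$, as is the case when $f^*=\inf f$, then \eqref{eq:sharp} implies \eqref{eq:original} term by term. For an arbitrary lower bound $f^*$, the right side of \eqref{eq:original} minus that of \eqref{eq:sharp} is at least
\[
\frac{(e^{1/2}-9/8)\Delta_0+\theta\Delta^*}{\gamma_0T^{1/4}},\qquad\text{where}\quad\theta:=\big(16c+8T^{-1/2}\big)L_1^2\gamma_0^2\le\frac3{16}<e^{1/2}-\frac98 .
\]
The numerator is at least $\theta(\Delta_0+\Delta^*)$, which is nonnegative by \eqref{eq:gap}.
\end{proof}

\end{document}
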